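\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\mathit{err}}
\newcommand{\herr}{\widehat{\mathit{err}}}
\newcommand{\dmax}{d_{\max}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\title{A Short Proof of the ID-Entropy Generalization Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ghosh and Motani bound the asymptotic generalization gap of a Lipschitz auto-encoder by $C\dmax^2\hbar(T)/(\hbar(T)+2)$, where $\hbar(T)$ is the mean local dimension, or ID-Entropy, of a hidden layer. We prove their theorem in a few lines from the law of large numbers, for every $C>0$. The statement leaves two choices open. The radius $\dmax$ is defined as a largest distance but discussed as a covering radius, and the inequality may be meant in the limit or for all large sample sizes. We settle all four readings. In the limit, the bound holds with either radius. For all large sample sizes, it holds with the radius as defined if $\hbar(T)>0$, and with the covering radius if $\hbar(T)>3$. Counterexamples show that neither threshold can be lowered. Short additional arguments treat networks that depend on the training sample.
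\end{abstract}

\section{Introduction and Motivation}
What does it take to bound a generalization gap by the dimension of a hidden layer? We study this question for Theorem~1 of \citet{gm}. It concerns an auto-encoder with hidden layer $T$ and a training set $S$ of $m$ points, and asserts that, as $m\to\infty$,
\begin{equation}\label{eq:main}
\err\;\le\;\herr(S)+\frac{C\,\dmax^2\,\hbar(T)}{\hbar(T)+2}.
\end{equation}
Here $\err$ and $\herr(S)$ are the population and training mean-squared errors, $\dmax$ measures distances from the data to the training points, and $C$ depends only on Lipschitz constants. We call the last term the \emph{penalty}.

The original argument derives the penalty from local geometry. It divides the support into nearest-neighbour cells and splits the error on each cell into three terms. It then treats the features as uniform on a ball, computes the second moment of that ball, and averages by Jensen's inequality. Some of these steps are not valid in general: the cells need not have probability $1/m$, the features need not be uniform on balls, and $\|a+b+c\|^2$ can exceed $\|a\|^2+\|b\|^2+\|c\|^2$.

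\medskip\noindent\textbf{Towards a Shorter Proof:} There is no need to derive the penalty, only to compare it with the gap. The gap is the error of a sample mean, so it tends to zero. The penalty is nonnegative, and with $\dmax$ as originally defined it stays above a positive constant whenever $\hbar(T)>0$. This is the entire proof. Its one tool is the law of large numbers, which the original argument also needs in its last step, where a sample average of local dimensions becomes $\hbar(T)$.

\medskip\noindent\textbf{Shrinking Radii and Trained Networks:} Remark~7 of \citet{gm} says that $\dmax\to0$. This is false for their formula but true for the covering radius, which may be what was intended. The bound is also motivated by networks fitted to $S$, although its definition of $\err$ is the population error of a fixed network. We treat both variants, so that our conclusions do not rest on a literal reading. Some of the resulting statements are false, and for these we give counterexamples.

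\section{Contributions}
\begin{enumerate}
\item \textbf{A Short Proof:} Theorem~\ref{thm:main} proves the bound as stated, for every $C>0$ and with no local geometry. The same lines prove the original corollary for classifiers.
\item \textbf{The Covering Radius:} Theorem~\ref{thm:cover} proves \eqref{eq:main} with the covering radius, for all large $m$ and with no remainder term, whenever $\hbar(T)>3$.
\item \textbf{Trained Networks:} Theorem~\ref{thm:trained} extends Theorem~\ref{thm:main} to networks chosen from the sample. At zero training error it gives \eqref{eq:main} with the covering radius for every $\hbar(T)$.
\item \textbf{Sharpness:} Proposition~\ref{prop:sharp} gives a counterexample at every value of $\hbar(T)$ excluded by Theorems~\ref{thm:main}(b) and~\ref{thm:cover}.
\end{enumerate}

\section{The ID-Entropy Bound: A Direct Approach}
\subsection{Assumptions and Definitions}
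Let $X,X_1,X_2,\dots$ be i.i.d.\ random variables (RVs) with law $P$ and support $K\subseteq\R^d$, and let $S=\{X_1,\dots,X_m\}$. We take $K$ to be compact, since otherwise both radii below are infinite and \eqref{eq:main} says nothing. The hidden layer is $T=f_T(X)$ and the decoder is $g$. The ground truth decoder $g_{true}$ satisfies $g_{true}(f_T(x))=x$ on $K$. The maps $g$, $g_{true}$ and $f_T$ are Lipschitz with constants $L_1$, $L_2$ and $L_3$.

Of the standing assumptions of \citet{gm}, we keep only the following part of their \textbf{(A1)}: each point $t$ in the support of $X$ or of $T$ has a neighbourhood in that support homeomorphic to $\R^{d(t)}$, for some integer $d(t)\ge0$.

\begin{definition}(\textbf{ID-Entropy}) The ID-Entropy of $T$ is $\hbar(T)=\E[d(T)]$.
\end{definition}
This is the form in which Ghosh and Motani introduce the quantity and use it in their proof. They also formulate it through $\epsilon$-neighbourhoods. Theorem~\ref{thm:main} applies to either formulation, as it uses only that $\hbar(T)$ is a nonnegative number.

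\begin{definition}(\textbf{Errors}) With $u(x)=\|g(f_T(x))-g_{true}(f_T(x))\|$, put
\[
\err=\int u^2\,dP,\qquad \herr(S)=\frac1m\sum_{i=1}^m u(X_i)^2,\qquad G_m=\err-\herr(S).
\]
\end{definition}
The function $u$ is $L$-Lipschitz with $L=(L_1+L_2)L_3$. We call the network \emph{fixed} if it does not depend on the sample. Then $\err=\E_S[\herr(S)]$, which is the definition of $\err$ in the original theorem.

\begin{definition}(\textbf{Radii}) The radius as originally defined and the covering radius are, respectively,
\[
D_m=\max_{x\in K}\,\max_{i\le m}\|x-X_i\|,\qquad r_m=\max_{x\in K}\,\min_{i\le m}\|x-X_i\|.
\]
\end{definition}

\begin{definition}(\textbf{Asymptotic Validity}) An inequality $A_m\le B_m$ holds \emph{in the limit} if $\limsup_m(A_m-B_m)\le0$. It holds \emph{eventually} if it holds for all sufficiently large $m$.
\end{definition}

\subsection{The Generalization Bound}
We now state the theorem of Ghosh and Motani and its corollary, with the asymptotics made explicit. All proofs are in the Appendix.

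\begin{theorem}\label{thm:main}\textbf{(Auto-Encoders)}
For a fixed network and any $C>0$, almost surely:
\begin{enumerate}
\item[(a)] inequality \eqref{eq:main} holds in the limit, both for $\dmax=D_m$ and for $\dmax=r_m$;
\item[(b)] if $\hbar(T)>0$, it holds eventually for $\dmax=D_m$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:class}\textbf{(Classifiers)}
Let $\err_{01}$ and $\herr_{01}(S)$ be the population and training 0-1 errors of a fixed classifier $g\circ f_T$ on i.i.d.\ labelled data. For any $C_p>0$, statements (a) and (b) also hold for
\begin{equation}\label{eq:class}
\err_{01}\;\le\;\herr_{01}(S)+\frac{C_p\,\dmax\,\hbar(T)}{\hbar(T)+1}.
\end{equation}
\end{corollary}

\begin{remark}
Since $C$ is arbitrary, it may be taken to be the constant $(L_1^2+L_2^2)L_3^2$ of the original proof. Part (a) covers every distribution and network in the original statement. Part (b) gives the stronger, eventual conclusion at every value of $\hbar(T)$ except $0$, where that conclusion is false by Proposition~\ref{prop:sharp}.
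\end{remark}

\section{Perspectives on the Bound}
The results of this section go beyond the original statement. The proof of Theorem~\ref{thm:main} does not use them.

\subsection{The Bound: Passing to the Covering Radius}
With $\dmax=r_m$, the gap and the penalty both tend to zero, so we compare their rates.

\begin{theorem}\label{thm:cover}\textbf{(Covering Radius)}
Take a fixed network, $\dmax=r_m$, and any $C,C_p>0$. Almost surely, \eqref{eq:main} holds eventually if $\hbar(T)>3$, and \eqref{eq:class} holds eventually if $\hbar(T)>1$.
\end{theorem}

\begin{remark}
Local dimensions are integers, so $\hbar(T)>3$ forces a piece of dimension at least four. This makes $r_m^2$ at least of order $\sqrt{\log m/m}$, while the gap is at most of order $\sqrt{\log\log m/m}$. No density or smoothness is assumed.
\end{remark}

\subsection{The Bound: Relevance to Trained Networks}
We now let $f_T$, $g$ and $g_{true}$ depend arbitrarily on $m$ and $S$, with $L_1,L_2,L_3$ held constant. Both $\err$ and $\hbar(T)$ refer to a fresh input $X$. Let $w_i$ be the $P$-measure of the set of points whose nearest training point is $X_i$, with ties going to the smallest index.

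\begin{theorem}\label{thm:trained}\textbf{(Trained Auto-Encoders)}
Almost surely, the following hold for every such sequence of networks.
\begin{enumerate}
\item[(a)] If the training errors are bounded, both conclusions of Theorem~\ref{thm:main} hold.
\item[(b)] Eventually,
\[
\sqrt{\err}\;\le\;\Big(\sum_{i=1}^m w_i\,u(X_i)^2\Big)^{1/2}+\Big(\frac{3L^2r_m^2\,\hbar(T)}{\hbar(T)+2}\Big)^{1/2}.
\]
In particular, at zero training error, \eqref{eq:main} holds eventually with $\dmax=r_m$ and $C=3L^2$.
\end{enumerate}
\end{theorem}

\begin{remark}
Part (b) is a rigorous form of the nearest-neighbour idea of Ghosh and Motani. It needs neither local uniformity nor moments of balls. Points of dimension zero eventually all appear in $S$, and the other points have total probability at most $\min\{1,\hbar(T)\}$.
\end{remark}

\section{Related Work}
The bound, its classifier version and ID-Entropy are due to \citet{gm}, and we know of no other proof of their theorem. They also note that exact reconstruction gives $\hbar(T)=\hbar(X)$, which we reprove for Theorem~\ref{thm:trained}. Our tools are classical. Comparing population and empirical masses on a finite partition, as in Theorem~\ref{thm:trained}(a), is the method of \citet{xm}, and uniform convergence over equicontinuous classes goes back at least to \citet{rao}. \citet{ss} bound the loss of a Lipschitz model with zero training error by a covering radius. Theorem~\ref{thm:trained}(b) combines that idea with a count of the mass at isolated points. \citet{rs} obtain the order $(\log m/m)^{1/k}$ of the random covering radius in dimension $k$, under regularity conditions on the measure. Lemma~\ref{lem:radius} follows their strategy of finding an empty ball in a packing, but obtains the packing from the theorem of \citet{sz}. More recently, \citet{yu} bound the gap of a fixed model through the Wasserstein dimension of its embeddings, and \citet{sr} show that pointwise and Hausdorff dimensions do not increase across Lipschitz layers. These concern different dimensions and inequalities. What we add is the observation that \eqref{eq:main} follows by comparing the sizes of the gap and the penalty, together with the exact thresholds.

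\section{Examples and Discussions}
Three examples mark the limits of the eventual bound. Each has $f_T=g_{true}=\mathrm{id}$, and its support is a sphere, a pair of points, or their disjoint union. They therefore satisfy all the standing assumptions of \citet{gm}.

\begin{prop}\label{prop:sharp}
In each case below, there is an example with $\hbar(T)=h$ in which, for every $C>0$, the probability that \eqref{eq:main} fails tends to the stated limit.
\begin{enumerate}
\item[(i)] For $h=0$, a fixed network and either radius, the limit is $1/2$.
\item[(ii)] For any $0<h\le3$, a fixed network and $\dmax=r_m$, the limit is $1/2$.
\item[(iii)] For any $h>0$, a sample-dependent $2$-Lipschitz decoder with training error $1$, and $\dmax=r_m$, the limit is $1$.
\end{enumerate}
\end{prop}

\noindent\textbf{Summary of Readings:} The table lists when \eqref{eq:main} is guaranteed. In its last column, every value of $\hbar(T)$ that is not listed admits a counterexample.
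\begin{center}
\begin{tabular}{llll}
\toprule
Network & $\dmax$ & In the limit & Eventually\\
\midrule
Fixed & $D_m$ & every $\hbar(T)$ & $\hbar(T)>0$\\
Fixed & $r_m$ & every $\hbar(T)$ & $\hbar(T)>3$\\
Trained, bounded training error & $D_m$ & every $\hbar(T)$ & $\hbar(T)>0$\\
Trained, bounded training error & $r_m$ & every $\hbar(T)$ & no value\\
Trained, zero training error & either & every $\hbar(T)$ & every $\hbar(T)$\\
\bottomrule
\end{tabular}
\end{center}

\section{Reflections}
The short proof also clarifies what the bound says. Theorems~\ref{thm:main} and~\ref{thm:cover} remain true if $\hbar(T)/(\hbar(T)+2)$ is replaced by any positive constant. The inequality alone therefore does not show that the gap grows with ID-Entropy. This does not contradict the correlation that Ghosh and Motani measure on MNIST and CIFAR-10, but explaining it will take a finite-sample statement.

\appendix
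\section*{\LARGE Appendix}
Appendix~\ref{app:main} is the complete proof of the original theorem and its corollary. The remaining sections prove the extensions and the counterexamples.

\section{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:class}}\label{app:main}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
The RVs $u(X_i)^2$ are i.i.d.\ and bounded, with mean $\err$. By the strong law of large numbers, $G_m\to0$ almost surely. The penalty is nonnegative for either radius, which proves (a).

For (b), if $K$ is a single point then $G_m=0$. Otherwise the triangle inequality gives $D_m\ge\max_{x\in K}\|x-X_1\|\ge\diam(K)/2>0$. Hence, for all large $m$,
\[
G_m\;\le\;\frac{C\diam(K)^2\,\hbar(T)}{4(\hbar(T)+2)}\;\le\;\frac{C D_m^2\,\hbar(T)}{\hbar(T)+2},
\]
because the middle term is a positive constant.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:class}]
The 0-1 losses are i.i.d.\ and bounded, so the gap again tends to zero almost surely. The penalty is nonnegative. If $\hbar(T)>0$, then $K$ is not a single point, and the penalty with $D_m$ is at least $C_p\diam(K)\hbar(T)/(2\hbar(T)+2)>0$.
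\end{proof}

\section{Proof of Theorem \ref{thm:cover}}
We use two classical results.
\begin{enumerate}
\item[\textbf{F1}] \citep{hw} The mean of $m$ bounded i.i.d.\ RVs differs from its expectation by $O(\sqrt{\log\log m/m})$, almost surely.
\item[\textbf{F2}] \citep{sz} A compact metric space containing a homeomorphic copy of $[0,1]^k$ has positive $k$-dimensional Hausdorff measure. In particular, there is a constant $c_0>0$ such that $ns^k\ge c_0$ whenever $n$ balls of radius $s$ cover the space.
\end{enumerate}

\begin{lemma}\label{lem:radius}
Let $k\ge1$ be an integer with $\hbar(T)>k-1$. There is a constant $a>0$ such that, almost surely, $r_m^k\ge a\log m/m$ eventually.
\end{lemma}
\begin{proof}
Some point has $d(t)\ge k$, so the support $f_T(K)$ of $T$ contains a copy of $[0,1]^k$. Since $f_T$ is Lipschitz, F2 gives $c>0$ such that $ns^k\ge c$ whenever $n$ closed balls of radius $s$, centred in $K$, cover $K$.

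For $m\ge2$, put $n=\lceil 8m/\log m\rceil$ and define $s$ by $n(2s)^k=c/2$. No $n$ balls of radius $2s$ centred in $K$ cover $K$, so we can greedily choose $n$ points of $K$ at mutual distances greater than $2s$. The closed balls of radius $s$ about them are disjoint. Thus at least half of their probabilities $p_1,\dots,p_n$ are at most $2/n$. If $Z$ counts the balls that miss $S$, then
\[
\E Z\;\ge\;\frac n2\Big(1-\frac2n\Big)^m\;\ge\;\frac n2\,e^{-4m/n}\;\ge\;\frac{4\sqrt m}{\log m}.
\]
As $(1-p_i-p_j)^m\le(1-p_i)^m(1-p_j)^m$ for $i\ne j$, the indicators that make up $Z$ have nonpositive covariances, and so $\operatorname{Var}Z\le\E Z$. Chebyshev's inequality gives
\[
\Pr(r_m\le s)\;\le\;\Pr(Z=0)\;\le\;\frac1{\E Z}\;\le\;\frac{\log m}{4\sqrt m}.
\]
This is summable over powers of two, and $s^k$ is of order $\log m/m$. The Borel--Cantelli lemma proves the claim along powers of two. Since $r_m$ is nonincreasing, it holds for all large $m$ after halving $a$.
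\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
Apply Lemma~\ref{lem:radius} with $k=4$ for \eqref{eq:main} and with $k=2$ for \eqref{eq:class}. In each case the penalty is eventually at least a positive multiple of $\sqrt{\log m/m}$. By F1, the gap is of smaller order.
\end{proof}

\section{Proof of Theorem \ref{thm:trained}}
\begin{proof}
Since $g_{true}\circ f_T$ is the identity on $K$, the map $f_T$ is a homeomorphism from $K$ onto the support of $T$. It therefore preserves local dimensions, and $\hbar(T)=\hbar(X)=:h$ for every network in the sequence.

(a) Let $P_m$ be the empirical law of the sample. For each $\delta\in\{1,\frac12,\frac13,\dots\}$, fix a finite partition of $K$ into nonempty Borel cells of diameter at most $\delta$. By the strong law, almost surely, for each $\delta$ we eventually have $P(A)\le(1+\delta)^2P_m(A)$ for all cells $A$. This event does not involve the network. Let $v$ be the function equal to $\inf_A u$ on each cell $A$. Then $0\le v\le u\le v+L\delta$, so
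\[
\sqrt{\err}\;\le\;\|v\|_{L^2(P)}+L\delta\;\le\;(1+\delta)\|v\|_{L^2(P_m)}+L\delta\;\le\;(1+\delta)\sqrt{\herr(S)}+L\delta.
\]
The training errors are bounded and $\delta$ is arbitrarily small, so $\limsup_m G_m\le0$. This is all that the proof of Theorem~\ref{thm:main} needs from the gap.

(b) Let $K_0=\{x\in K:d(x)=0\}$, the set of isolated points of $K$. The function $d$ is locally constant, so $K_0$ is closed. Being compact and discrete, $K_0$ is finite. Each of its points has positive probability, so almost surely $K_0\subseteq S$ eventually. From then on,
\[
P(K\setminus S)\;\le\;\Pr(d(X)\ge1)\;\le\;\min\{1,h\}\;\le\;\frac{3h}{h+2}.
\]
If $\pi(x)$ is the training point nearest to $x\in K$, then
\[
u(x)\le u(\pi(x))+Lr_m\mathbf 1\{x\notin S\}.
\]
The triangle inequality in $L^2(P)$ completes the proof.
\end{proof}

\section{Proof of Proposition \ref{prop:sharp}}
\begin{proof}
Let $\sigma$ be the uniform law on the unit sphere in $\R^{k+1}$, let $e$ be a unit vector, and for $0\le\theta\le1$ put
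\[
P=\theta\sigma+\tfrac{1-\theta}{2}(\delta_{2e}+\delta_{-2e}),\qquad f_T=g_{true}=\mathrm{id}.
\]
Then $\hbar(T)=k\theta$. For $s\le1$, the support has an $s$-net of $O(s^{-k})$ points, and the ball of radius $s$ about each has probability at least $bs^k$, for a constant $b>0$. A union bound gives $\Pr(r_m>2s)=O(s^{-k}\exp(-bms^k))$. Taking $s^k=\log m/(bm)$ shows that, with probability tending to one,
\begin{equation}\label{eq:upper}
r_m^2\le4\big(\log m/(bm)\big)^{2/k}.
\end{equation}

For (i) and (ii), take $k=3$, $\theta=h/3$ and the constant decoder $g\equiv e$. The loss $\|X-e\|^2$ has positive variance, so $\sqrt m\,G_m$ converges in law to a nondegenerate centred normal RV. In (i) the penalty is zero. In (ii), $\sqrt m$ times the penalty tends to zero in probability, by \eqref{eq:upper}. In both cases the gap exceeds the penalty with probability tending to $1/2$.

For (iii), take $k=\lceil h\rceil$, $\theta=h/k$ and $g(t)=t+(1+\dist(t,S))e$. This decoder is $2$-Lipschitz, and $u=1+\dist(\cdot,S)$, so $\herr(S)=1$. Every ball of radius $s$ has $\sigma$-measure at most $b's^k$, for a constant $b'$. With $s=(2b'm)^{-1/k}$, the balls of radius $s$ about the training points therefore cover at most half of the sphere. It follows that
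\[
G_m\;\ge\;2\int\dist(x,S)\,dP(x)\;\ge\;\theta\,(2b'm)^{-1/k}.
\]
By \eqref{eq:upper}, this exceeds the penalty with probability tending to one.
\end{proof}

\end{document}
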